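\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\lmin}{\lambda_{\min}}

\title{On Accelerated Noisy Negative Curvature Descent:\\ A Short Proof, and a Proof without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Yang showed that a second-order stationary point can be found at the accelerated rate $\Ot(\epsilon^{-7/4})$ when each smallest eigenvalue is computed only up to a power of the current gradient norm. Their proof is a case analysis built on the almost-convex theory of Carmon, Duchi, Hinder and Sidford. We give a short proof for their algorithm NCG-B that covers both variants and all accuracy levels at once. It rests on one fact: a round that lowers the objective by little ends the algorithm, because its path is too short to reach the penalty. Only the classical rates of the Lanczos method and of Nesterov's method are quoted. We then show that the guarantee needs no convex optimization at all. If the inner solver is replaced by an undamped momentum iteration, one telescoping sum and one average give the same adaptive cost per step with smaller step counts.
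\end{abstract}

\section{Introduction}
The problem under study is
\begin{equation}\label{eq:opt}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ may be non-convex and has a Lipschitz gradient and a Lipschitz Hessian. A point $x$ is \emph{$(\epsilon_1,\epsilon_2)$-second-order stationary} if
\begin{equation}\label{eq:sosp}
\|\nabla f(x)\|\le\epsilon_1\quad\text{and}\quad\lmin(\nabla^2f(x))\ge-\epsilon_2 .
\end{equation}
For $\epsilon_1=\epsilon$ and $\epsilon_2=\sqrt\epsilon$, cubic regularization finds such a point in $O(\epsilon^{-3/2})$ iterations \citep{NP06}. \citet{AABHM17} and \citet{CDHS18} find one with $\Ot(\epsilon^{-7/4})$ gradients and Hessian-vector products.

\citet{LY17} observed that the eigenvalue computations in such methods can be crude while the gradient is large. Their NCG step estimates $\lmin(\nabla^2f(x))$ only to within $\max(\epsilon_2,\|\nabla f(x)\|^\beta)/2$, and then takes the better of a curvature step and a gradient step. Their algorithm NCG-A repeats this step, and NCG-B alternates NCG-A with an accelerated method. Their main theorem, in Section~5 of their paper, says that NCG-B attains the accelerated rate while keeping the adaptive cost of each NCG step.

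We prove this theorem, restated below as Theorem~\ref{thm:B}, together with the guarantee for NCG-A on which it depends. We bound the length of the path of an accelerated phase directly by the decrease of $f$. A small decrease then forces termination, and all step counts follow. No result about non-convex optimization is imported.

What remains of that proof is mostly concerned with the penalty, the proximal terms and the convex solver that are written into NCG-B. Theorem~\ref{thm:M} removes all three. It keeps NCG-A, changes the inner solver, and obtains every bound of the main theorem from Taylor's formula and the Lanczos rate. Table~\ref{tab:cmp} compares the proofs.

\begin{table}[t]
\centering
\caption{Three proofs of the guarantee. All use the Lanczos rate and give the same adaptive cost per NCG step. Here $G=\epsilon_2^{-7/2}+\epsilon_1^{-1}\epsilon_2^{-3/2}+\epsilon_2^{1/2}\epsilon_1^{-2}$.}
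\label{tab:cmp}
\smallskip
\footnotesize
\begin{tabular}{l|llll}
\toprule
proof & algorithm & other results quoted & NCG steps & gradient steps\\
\midrule
Liu and Yang & NCG-B & Lemmas 3.1, 4.1 of Carmon et al. & $O(\epsilon_2^{-3}+\epsilon_1^{-1}\epsilon_2^{-1})$ & $\Ot(G)$\\
 & & (and through them Nesterov's rate) & & \\
Theorem~\ref{thm:B} & NCG-B & Nesterov's rate & $O(\epsilon_2^{-3}+\epsilon_1^{-1}\epsilon_2^{-1})$ & $\Ot(G)$\\
Theorem~\ref{thm:M} & NCG-M & none & $O(\epsilon_2^{-3})$ & $O(\epsilon_2^{-7/2}+\epsilon_1^{-7/4})$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:rw} credits earlier work and Section~\ref{sec:pre} states the two quoted results. Sections~\ref{sec:A} and~\ref{sec:B} treat NCG-A and NCG-B. Section~\ref{sec:ext} gives the proof without convexity and a closer comparison. The two lemmas are proved in the appendix.

\section{More Related Work}\label{sec:rw}
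The choice between a gradient step and a curvature step by predicted decrease appears in \citet{CR17}. The adaptive accuracy is due to \citet{LY17}; see also the conference paper of \citet{LLWYY18}. The penalty, the proximal loop and their alternation with curvature steps come from \citet{CDHS18}, and were reused by \citet{XJY17}. The analysis of \citet{CDHS18} is the closest to our Section~\ref{sec:B}. Arguing that a small decrease confines the iterates is the ``improve or localize'' principle of \citet{JNJ18}.

A second line of work reaches first-order stationarity by momentum with restarts. \citet{LL22} obtained $O(\epsilon^{-7/4})$ with no logarithm by returning an average of iterates. Their heavy-ball method restarts from a convex combination of the last two iterates, which becomes the midpoint as the damping vanishes. \citet{MT23} removed the damping and based their analysis on the trapezoidal rule and the gradient at the average. Section~\ref{sec:M} uses all of these devices. More recent analyses include \citet{HADHRW26} and \citet{US26}, and \citet{Z26} gives a matching first-order lower bound. Testing the curvature only after a first-order method has stalled is also a known idea; see \citet[Appendix~C]{CDHS17} and \citet{YZG17}.

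\section{Preliminaries}\label{sec:pre}
\begin{ass}\label{ass:1}
The function $f$ is twice differentiable, $\nabla f$ is $L_1$-Lipschitz, $\nabla^2f$ is $L_2$-Lipschitz in the spectral norm, and $f(x_0)-\inf f\le\Delta$, where $L_1,L_2,\Delta>0$.
\end{ass}
This assumption is in force throughout. By Taylor's formula,
\begin{align}
f(x+s)&\le f(x)+\nabla f(x)^\top s+\tfrac{L_1}{2}\|s\|^2,\label{eq:T1}\\
f(x+s)&\le f(x)+\nabla f(x)^\top s+\tfrac12s^\top\nabla^2f(x)s+\tfrac{L_2}{6}\|s\|^3.\label{eq:T2}
\end{align}
We follow the cost model of \citet{LY17}. A gradient takes time $T_g$, a Hessian-vector product takes time $T_h\ge T_g$, and only these operations are counted. The symbol $O$ may hide $L_1,L_2,\Delta$, and $\Ot$ also hides logarithms of $d$, $1/\delta$, $1/\epsilon_1$ and $1/\epsilon_2$.

\begin{prop}[\citealp{KW92}]\label{prop:lan}
Let $H\in\R^{d\times d}$ be symmetric with $\|H\|\le L_1$, and let $\varepsilon>0$ and $\delta\in(0,1)$. From a uniformly random unit vector, the Lanczos method uses $O(1+\sqrt{L_1/\varepsilon}\,\log(d/\delta))$ products with $H$ and returns a unit vector $v$. With probability at least $1-\delta$, $v^\top Hv\le\lmin(H)+\varepsilon$.
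\end{prop}

\begin{prop}[{\citealp[Sections 2.1 and 2.2.1]{N04}}]\label{prop:agd}
Let $g$ be $\gamma$-strongly convex with $L$-Lipschitz gradient and minimum value $g^*$, and put $\kappa=L/\gamma$. Then for all $y$,
\begin{equation}\label{eq:sand}
\frac{\|\nabla g(y)\|^2}{2L}\le g(y)-g^*\le\frac{\|\nabla g(y)\|^2}{2\gamma}.
\end{equation}
Accelerated gradient descent (AGD), given by $y_0'=y_0$ and
\[
y_{t+1}=y_t'-\tfrac1L\nabla g(y_t'),\qquad y_{t+1}'=y_{t+1}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(y_{t+1}-y_t),
\]
satisfies $g(y_t)-g^*\le2e^{-t/\sqrt\kappa}(g(y_0)-g^*)$.
\end{prop}

\section{The NCG Step and Both Variants of NCG-A}\label{sec:A}
Algorithm~\ref{alg:A} contains both variants, and each of its iterations is one NCG step. NCG-A1 is the case $\tau=\epsilon_1$, $\beta=1$. NCG-A2 is the case $\tau=\epsilon_1$, $\beta=\alpha$, $\epsilon_2=\epsilon_1^\alpha$.

\begin{algorithm}[ht]
\caption{NCG-A$(x_1,\tau,\epsilon_2,\beta,\delta)$}\label{alg:A}
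\begin{algorithmic}[1]
\STATE $q=\min\bigl(\frac{\epsilon_2^3}{12L_2^2},\frac{\tau^2}{2L_1}\bigr)$, \ $\delta'=\delta/(1+\Delta/q)$
\FOR{$j=1,2,\ldots$}
\STATE Get $v_j$ from Proposition~\ref{prop:lan} for $\nabla^2f(x_j)$, with accuracy $\frac12\max(\epsilon_2,\|\nabla f(x_j)\|^\beta)$ and failure probability $\delta'$
\STATE Choose its sign so that $v_j^\top\nabla f(x_j)\le0$, and put $c_j=-v_j^\top\nabla^2f(x_j)v_j$
\STATE \textbf{if} $c_j<\epsilon_2/2$ and $\|\nabla f(x_j)\|\le\tau$ \textbf{then return} $x_j$
\STATE \textbf{if} $\frac{2c_j^3}{3L_2^2}>\frac{\|\nabla f(x_j)\|^2}{2L_1}$ \textbf{then} $x_{j+1}=x_j+\frac{2c_j}{L_2}v_j$ \textbf{else} $x_{j+1}=x_j-\frac1{L_1}\nabla f(x_j)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:A}
Let $\tau,\epsilon_2,\beta>0$, $\delta\in(0,1)$ and $f(x_1)\le f(x_0)$. NCG-A always stops, at an iteration
\begin{equation}\label{eq:A}
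j_*\le1+\frac{f(x_1)-f(x_{j_*})}{q}\le1+\frac\Delta q,
\end{equation}
with $\|\nabla f(x_{j_*})\|\le\tau$. With probability at least $1-\delta$, $\lmin(\nabla^2f(x_{j_*}))\ge-\max(\epsilon_2,\tau^\beta)$. Iteration $j$ takes time
\begin{equation}\label{eq:cost}
O\left(T_h+T_h\frac{\sqrt{L_1}}{\max(\epsilon_2,\|\nabla f(x_j)\|^\beta)^{1/2}}\log\frac d{\delta'}\right).
\end{equation}
\end{theorem}

\noindent\textbf{Remark:} \citet{LY17} print $|c_j|$ in the test of line~6, although their descent calculation needs $c_j\ge0$. The signed reading is necessary. With the absolute value, $f(x)=x^2/2$ and $L_1=L_2=1$ give the cycle $1,-1,1,\ldots$. We also read their $\mathrm{sign}(0)$ as $\pm1$. The first term of \eqref{eq:cost} is the cost of a single product, which they leave implicit.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By \eqref{eq:T1}, the gradient step lowers $f$ by at least $\|\nabla f(x_j)\|^2/(2L_1)$. The curvature step is taken only if $c_j>0$, and by \eqref{eq:T2} it lowers $f$ by at least $2c_j^3/(3L_2^2)$. Line~6 selects the larger of these amounts, which is at least $q$ when the test in line~5 fails. This proves \eqref{eq:A}. By a union bound, all Lanczos calls succeed with probability at least $1-\delta$. In that case the stopping test gives
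\[
\lmin(\nabla^2f(x_{j_*}))\ge-c_{j_*}-\tfrac12\max(\epsilon_2,\tau^\beta)\ge-\max(\epsilon_2,\tau^\beta).
\]
The cost \eqref{eq:cost} is that of Proposition~\ref{prop:lan}.
\end{proof}

\section{NCG-B: a small decrease forces termination}\label{sec:B}
Algorithm~\ref{alg:B} is NCG-B with its subroutine Almost-Convex-AGD written out in lines~5--9. NCG-B1 is the case $\beta=1$. NCG-B2 is the case $\beta=2/3$, $\epsilon_2=\epsilon_1^\alpha$. The parameters are
\begin{gather*}
r=\frac{\epsilon_2}{L_2},\qquad\gamma=3\epsilon_2,\qquad L=5\max(L_1,\gamma),\qquad\epsilon'=\frac{\epsilon_1}2\sqrt{\frac{\gamma}{50(L+2\gamma)}},\\
q=\frac{\epsilon_2^3}{\max(12L_2^2,2L_1)},\qquad\frac1p=\frac1q+\frac{2\sqrt{10}}{\epsilon_1r},\qquad K=\Bigl\lceil1+\frac\Delta p\Bigr\rceil .
\end{gather*}
Here $q$ is the value in Algorithm~\ref{alg:A} for $\tau=\epsilon_2^{3/2}$. When $3\epsilon_2\le L_1$, these are exactly the parameters of \citet{LY17}. For larger $\epsilon_2$ their choice $L=5L_1$ need not bound the smoothness of the subproblems, and the maximum repairs this.

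\begin{algorithm}[ht]
\caption{NCG-B$(x_0,\epsilon_1,\epsilon_2,\beta,\delta)$}\label{alg:B}
\begin{algorithmic}[1]
\STATE $x_1=x_0$
\FOR{$k=1,2,\ldots$}
\STATE $\xh_k=\text{NCG-A}(x_k,\epsilon_2^{3/2},\epsilon_2,\beta,\delta/K)$
\STATE \textbf{if} $\|\nabla f(\xh_k)\|\le\epsilon_1$ \textbf{then return} $\xh_k$
\STATE Put $F(z)=f(z)+L_1[\|z-\xh_k\|-r]_+^2$, \ $z_0=\xh_k$, \ $i=0$
\WHILE{$\|\nabla F(z_i)\|>\epsilon_1/2$}
\STATE Run AGD with parameters $L,\gamma$ on $g_i(z)=F(z)+\gamma\|z-z_i\|^2$ from $z_i$. Let $z_{i+1}$ be the first $y_t$ with $\|\nabla g_i(y_t)\|\le\epsilon'$, and increase $i$ by one
\ENDWHILE
\STATE $x_{k+1}=z_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem of \citealp{LY17}]\label{thm:B}
Let $\epsilon_1,\epsilon_2\in(0,1]$, $\beta\ge2/3$ and $\delta\in(0,1)$. With probability at least $1-\delta$, NCG-B returns a point satisfying \eqref{eq:sosp} after
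\[
O\Bigl(\frac1{\epsilon_2^3}+\frac1{\epsilon_1\epsilon_2}\Bigr)\text{ NCG steps}\quad\text{and}\quad
\Ot\Bigl(\frac1{\epsilon_2^{7/2}}+\frac1{\epsilon_1\epsilon_2^{3/2}}+\frac{\epsilon_2^{1/2}}{\epsilon_1^2}\Bigr)\text{ gradient steps}.
\]
Each NCG step obeys the time bound \eqref{eq:cost} with $\delta'=\delta/K$, and the total time is
\[
\Ot\left(\Bigl(\frac1{\epsilon_1\epsilon_2^{3/2}}+\frac1{\epsilon_2^{7/2}}\Bigr)T_h+\frac{\epsilon_2^{1/2}}{\epsilon_1^2}T_g\right).
\]
\end{theorem}

\noindent\textbf{Remark:} No relation between $\epsilon_1$ and $\epsilon_2$ is required. For $\epsilon_2=\sqrt{\epsilon_1}$ the time is $\Ot(T_h\epsilon_1^{-7/4})$.

\medskip
The proof uses one lemma, which bounds the work and the travel of an accelerated phase by the decrease it produces.

\begin{lemma}\label{lem:travel}
Suppose $\nabla^2f(\xh_k)\succeq-\epsilon_2I$ and $f(\xh_k)\le f(x_0)$. Then the while loop ends, and $D=f(\xh_k)-f(x_{k+1})\ge0$. The loop makes at most $1+25\gamma D/\epsilon_1^2$ calls to AGD, each of $\Ot(\epsilon_2^{-1/2})$ steps, and
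\begin{equation}\label{eq:travel}
\|x_{k+1}-\xh_k\|\le\frac{5D}{\epsilon_1}+\sqrt{\frac D\gamma}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Say that the $k$-th call to NCG-A succeeds if $\nabla^2f(\xh_k)\succeq-\epsilon_2I$. Until a call fails, neither phase increases $f$, so Theorem~\ref{thm:A} and Lemma~\ref{lem:travel} keep applying. Since $(\epsilon_2^{3/2})^\beta\le\epsilon_2$, with probability at least $1-\delta$ there is no failure among the first $K$ calls. We work on this event.

Let $k<K$, and suppose that $\xh_k$ is not returned and $f(\xh_k)-f(\xh_{k+1})\le p$. Then each of the two phases between these points lowers $f$ by at most $p$. Since $p<q$, \eqref{eq:A} shows that NCG-A does not move, so $\xh_{k+1}=x_{k+1}$. Since $p\le\epsilon_1r/6$ and $p<q\le\gamma r^2/36$, \eqref{eq:travel} gives
\[
\|x_{k+1}-\xh_k\|\le\tfrac56r+\tfrac16r=r .
\]
The penalty has zero gradient there. Hence $\|\nabla f(\xh_{k+1})\|=\|\nabla F(x_{k+1})\|\le\epsilon_1/2$, and $\xh_{k+1}$ is returned.

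If none of $\xh_1,\ldots,\xh_K$ were returned, $f$ would therefore fall by more than $(K-1)p\ge\Delta$, which is impossible. So one of them is returned, and it satisfies \eqref{eq:sosp}.

The decreases of all phases add up to at most $\Delta$. Thus there are at most $K+\Delta/q\le2K$ NCG steps and at most $K+25\gamma\Delta/\epsilon_1^2$ calls to AGD. As $K=O(\epsilon_2^{-3}+\epsilon_1^{-1}\epsilon_2^{-1})$, these are the stated counts. The failure parameter of each Lanczos call is at least $\delta/K^2$, so the logarithm in \eqref{eq:cost} is at most $2\log(dK/\delta)$. Each NCG step thus takes time $\Ot(T_h\epsilon_2^{-1/2})$, and the total follows from $T_g\le T_h$.
\end{proof}

\section{Extensions and Discussions}\label{sec:ext}
\subsection{The same guarantee without convexity}\label{sec:M}
This subsection uses neither Proposition~\ref{prop:agd} nor Lemma~\ref{lem:travel}. Put
\[
M=\Bigl\lceil\max\Bigl\{\Bigl(\frac{2L_1^2}{L_2\epsilon_1}\Bigr)^{1/4},\Bigl(\frac{2L_1}{\epsilon_2}\Bigr)^{1/2}\Bigr\}\Bigr\rceil,\qquad\sigma=\frac{L_1}{L_2M^3}.
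\]
Algorithm~\ref{alg:run} runs undamped momentum from rest for at most $M$ steps, with speed limit $\sigma$.

\begin{algorithm}[ht]
\caption{Run$(x)$}\label{alg:run}
\begin{algorithmic}[1]
\STATE $u_0=x$, \ $w_0=0$
\FOR{$t=0,\ldots,M-1$}
\STATE $w_{t+1}=w_t-\nabla f(u_t)/L_1$, \ $u_{t+1}=u_t+w_{t+1}$
\STATE \textbf{if} $\|w_{t+1}\|>\sigma$ \textbf{then return} $y=u_t+\frac12w_{t+1}$ \hfill(the run is \emph{fast})
\ENDFOR
\STATE \textbf{return} $y=\frac1M\sum_{t=0}^{M-1}u_t$ \hfill(the run is \emph{slow})
\end{algorithmic}
\end{algorithm}

Define NCG-M to be NCG-A$(x_0,(\epsilon_2/2)^{3/2},\epsilon_2/2,\beta,\delta)$ with two changes.
\begin{itemize}
\item At the start of iteration $j$, replace $x_j$ by Run$(x_j)$ for as long as the run is fast.
\item On stopping, return the output of the slow run from $x_j$ in place of $x_j$.
\end{itemize}

\begin{theorem}\label{thm:M}
Under the hypotheses of Theorem~\ref{thm:B}, NCG-M always stops after $O(\epsilon_2^{-3})$ NCG steps, each with the adaptive cost \eqref{eq:cost}, and $O(\epsilon_2^{-7/2}+\epsilon_1^{-7/4})$ gradient steps. With probability at least $1-\delta$, its output satisfies \eqref{eq:sosp}.
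\end{theorem}

\noindent\textbf{Remark:} We have
\[
\epsilon_1^{-7/4}=(\epsilon_2^{1/2}\epsilon_1^{-2})^{7/8}(\epsilon_2^{-7/2})^{1/8}\le\epsilon_2^{1/2}\epsilon_1^{-2}+\epsilon_2^{-7/2},
\]
so NCG-M meets every bound of Theorem~\ref{thm:B}. Its gradient count has no logarithm, its number of NCG steps is bounded independently of $\epsilon_1$, and both counts hold even if Lanczos fails.

\begin{lemma}\label{lem:run}
Let $y=\mathrm{Run}(x)$. If the run is fast, then $f(y)\le f(x)-L_1\sigma^2/4$. If it is slow, then $\|\nabla f(y)\|\le\epsilon_1$ and $\|\nabla^2f(y)-\nabla^2f(x)\|\le\epsilon_2/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
Fast runs only lower $f$, so the proof of Theorem~\ref{thm:A} applies unchanged. There are $O(\epsilon_2^{-3})$ NCG steps, and with probability at least $1-\delta$ the last $x_j$ has $\lmin(\nabla^2f(x_j))\ge-\epsilon_2/2$. By Lemma~\ref{lem:run} the output then satisfies \eqref{eq:sosp}. There are at most $4\Delta/(L_1\sigma^2)=O(M^6)$ fast runs. There is one slow run per NCG step, hence $O(\epsilon_2^{-3})=O(M^6)$ slow runs. Each run uses at most $M$ gradients, and $M^7=O(\epsilon_2^{-7/2}+\epsilon_1^{-7/4})$.
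\end{proof}

\subsection{Comparison with earlier proofs}
\begin{itemize}
\item \emph{The proof for NCG-B.} \citet{LY17} prove a theorem and a corollary for each variant of NCG-A, import two lemmas from \citet{CDHS18}, and divide the outer iterations into three cases. The imported progress bound is itself obtained by counting proximal steps, inserting the count into Jensen's inequality, and splitting into cases again. Inequality \eqref{eq:travel} carries the same information up to constants, but it comes from adding step lengths, and a single implication replaces the outer cases. The convexity of the subproblems and the two one-step estimates in Appendix~\ref{app:travel} are due to \citet{CDHS18}. We reprove them there so that the whole argument is on the page.

\item \emph{The proof without convexity.} The first-order rate behind Theorem~\ref{thm:M} is known, and the contribution of Lemma~\ref{lem:run} is its proof. \citet{LL22} pass to a quadratic model and diagonalize the Hessian. \citet{MT23}, whose method is also parameter-free, form a weighted sum of $2k-1$ inequalities for an epoch of length $k$, and a second weighted sum to bound the gradient. Both track the accumulated squared velocity. We restart when a single velocity exceeds $\sigma$. An unweighted sum then telescopes, and the final half step cancels the one term left over.
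\end{itemize}

\section{Conclusions}
The main theorem of \citet{LY17} follows from the fact that a small decrease keeps NCG-B inside the ball where its penalty vanishes. If the inner solver may be changed, a stronger guarantee follows from one lemma about undamped momentum. Their inexact-Hessian and stochastic extensions are separate results and are not treated here.

\appendix
\section{Proof of Lemma~\ref{lem:travel}}\label{app:travel}
\emph{The subproblems are convex.} Let $\rho=\|z-\xh_k\|$. The Hessian of the penalty is zero for $\rho<r$. For $\rho>r$ its eigenvalues are $2L_1$ in the radial direction and $2L_1(1-r/\rho)$ in the others. If $\rho\le2r$, then $\nabla^2f(z)\succeq-(\epsilon_2+2L_2r)I=-\gamma I$. If $\rho>2r$, the penalty adds at least $L_1I$ to $\nabla^2f(z)\succeq-L_1I$. Hence, off the sphere $\rho=r$,
\[
\gamma I\preceq\nabla^2g_i(z)\preceq(3L_1+2\gamma)I\preceq LI .
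\]
The gradient of $g_i$ is continuous and a line meets the sphere at most twice, so these bounds can be integrated along any segment. Thus Proposition~\ref{prop:agd} applies to $g_i$, and each call to AGD ends.

\medskip\noindent
\emph{One step.} Put $s_i=\|z_{i+1}-z_i\|$. Since $\|\nabla g_i(z_i)\|=\|\nabla F(z_i)\|>\epsilon_1/2$, \eqref{eq:sand} gives
\[
g_i(z_{i+1})-g_i^*\le\frac{\epsilon'^2}{2\gamma}\le\frac{(\epsilon_1/2)^2}{2L}\le g_i(z_i)-g_i^*,
\qquad\text{so}\qquad\gamma s_i^2\le F(z_i)-F(z_{i+1}).
\]
If step $i$ is not the last, then
\[
2\gamma s_i=\|\nabla F(z_{i+1})-\nabla g_i(z_{i+1})\|\ge\epsilon_1/2-\epsilon'\ge2\epsilon_1/5,
\qquad\text{so}\qquad\gamma s_i\ge\epsilon_1/5 .
\]

\medskip\noindent
\emph{Summing.} Since $F\ge f$ is bounded below, these two estimates show that the loop ends. Since $F(z_0)=f(\xh_k)$, they also give $\sum_i\gamma s_i^2\le D$. Every step but the last has $\gamma s_i^2\ge\epsilon_1s_i/5\ge\epsilon_1^2/(25\gamma)$. So these steps have total length at most $5D/\epsilon_1$, and there are at most $25\gamma D/\epsilon_1^2$ of them. The last step has length at most $\sqrt{D/\gamma}$. This proves \eqref{eq:travel} and the bound on the number of calls.

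Finally, $g_i(z_i)-g_i^*\le F(z_0)-\inf f\le\Delta$. By Proposition~\ref{prop:agd}, $\|\nabla g_i(y_t)\|^2\le4L\Delta e^{-t\sqrt{\gamma/L}}$. Each call therefore takes at most $\lceil\sqrt{L/\gamma}\,\log(1+4L\Delta/\epsilon'^2)\rceil=\Ot(\epsilon_2^{-1/2})$ steps. \qed

\section{Proof of Lemma~\ref{lem:run}}
The update says that $\nabla f(u_i)=L_1(w_i-w_{i+1})$.

\medskip\noindent
\emph{A fast run.} For $\phi(\theta)=f(u+\theta w)$, integration by parts gives the trapezoidal estimate
\[
\phi(1)-\phi(0)-\frac{\phi'(0)+\phi'(1)}2=\int_0^1\bigl(\tfrac12-\theta\bigr)\bigl(\phi''(\theta)-\phi''(\tfrac12)\bigr)\,d\theta\le\frac{L_2}{12}\|w\|^3 .
\]
Let the run stop at index $t$, so that $\|w_i\|\le\sigma$ for $i\le t$ and $\|w_{t+1}\|>\sigma$. Apply this estimate to the full steps, and \eqref{eq:T1} to the final half step:
\begin{align*}
f(u_i)-f(u_{i-1})&\le\tfrac{L_1}2\bigl(w_{i-1}^\top w_i-w_i^\top w_{i+1}\bigr)+\tfrac{L_2}{12}\sigma^3\qquad(1\le i\le t),\\
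f(y)-f(u_t)&\le\tfrac{L_1}2w_t^\top w_{t+1}-\tfrac{3L_1}8\|w_{t+1}\|^2 .
\end{align*}
On adding these, all inner products cancel because $w_0=0$. Since $L_2M\sigma\le L_1$,
\[
f(y)-f(x)\le\tfrac1{12}L_2M\sigma^3-\tfrac38L_1\sigma^2\le-\tfrac14L_1\sigma^2 .
\]

\medskip\noindent
\emph{A slow run.} The points $u_0,\ldots,u_{M-1}$ lie within $M\sigma$ of one another, and hence of their mean $y$. Therefore
\[
\|\nabla^2f(y)-\nabla^2f(x)\|\le L_2M\sigma=L_1/M^2\le\epsilon_2/2 .
\]
Also $\nabla f(u_i)=\nabla f(y)+\nabla^2f(y)(u_i-y)+e_i$ with $\|e_i\|\le\frac{L_2}2(M\sigma)^2$. Average this identity over $0\le i<M$. The Hessian term vanishes and the left side telescopes to $-L_1w_M/M$. Hence
\[
\|\nabla f(y)\|\le\frac{L_1\sigma}M+\frac{L_2M^2\sigma^2}2=\frac{3L_1^2}{2L_2M^4}\le\epsilon_1 ,
\]
as claimed. \qed

\end{document}
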